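\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PTIME}{\ensuremath{\mathsf{PTIME}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\qinit}{q_{\mathrm{init}}}
\DeclareMathOperator{\clip}{clip}

\title{Energy Reachability with a Weak Upper Bound,\\ by Repeated Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reachability games on finite graphs with integer weights, where
the energy level must stay above a lower bound until the target is reached,
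and where energy in excess of an upper bound is lost. H\'elou\"et, Markey and
Raha proved that, with constants written in binary, these games are in \PTIME{}
for one player and in \coNP{} for two players. We give a short proof of their
polynomial-time theorem that involves no analysis of cycles. On a one-player
arena with $n$ states, value iteration splits into at most $2n+1$ phases.
Within a phase it multiplies by a fixed min-plus matrix, so that it can be
carried out by repeated squaring.

The algorithm is not strongly polynomial, but it also yields the length of a
shortest winning run. For two players, the same iteration gives membership in
\coNP{} in a few lines, and we strengthen this to $\NP\cap\coNP$.
\end{abstract}

\section{Introduction}

\paragraph{Games with a weak upper bound.}
In an energy game, the edges of a graph charge or drain a battery, and
Player~1 has to keep the charge from falling below a bound~$L$
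\cite{CdAHS03,BFLMS08}. A battery of finite capacity is modelled by a
\emph{weak upper bound}~$W$: charging beyond~$W$ is permitted, but has no
effect. The resulting condition is called an LW-energy constraint.

H\'elou\"et, Markey and Raha~\cite{HMR19} combined this constraint with a
reachability objective. Their main theorem is that the one-player problem is
in \PTIME. The difficulty is that a winning run may be exponentially long, and
may have to iterate several cycles, each of which unlocks the next. Their
proof takes ten lemmas. It puts runs in a normal form, reduces to optimal
\emph{universal} cycles, and computes these cycles by propagating sets of
incomparable labels, whose sizes must then be bounded. Combining the theorem
with memoryless strategies for Player~2, they place the two-player problem
in~\coNP.

In this paper, we prove their theorem without examining the shape of runs.
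We take the usual value iteration, which computes the least energy needed to
win within $k$ moves, and we execute it faster. For one player, a step of this
iteration is a min-plus product, followed by a truncation at the two bounds.
The iterates are monotone, so each entry crosses each bound at most once.
Between two crossings the iteration is linear, and the next crossing is found
by repeated squaring and binary search. The complete proof consists of the
recurrence (Lemma~\ref{lem:step}) and of this observation
(Lemma~\ref{lem:jump}).

We then turn to two players. The limit of the iteration is itself a \coNP{}
certificate, and it defines a memoryless strategy for Player~2. A linear
number of iterates, together with time stamps, form an \NP{} certificate.
Membership in \NP{} is not proved in~\cite{HMR19}, and we have not seen it
stated elsewhere.

\paragraph{Related work.}
Several other polynomial-time algorithms apply to the one-player problem.
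Dorfman, Kaplan, Tarjan and Zwick~\cite{DKTZ23}, later with
Thorup~\cite{DKTTZ25}, treat it as a routing problem for electric cars, using
entry and exit points of positive cycles. Dziadek, Fahrenberg and
Schlehuber-Caissier~\cite{DFS} adapt the Bellman--Ford algorithm to positive
loops under a weak upper bound. The problem can also be encoded in the integer
constraint systems that Leroux and Sutre~\cite{LS07}, following Su and
Wagner~\cite{SW04}, solve in cubic time.

The argument of Leroux and Sutre is the closest to ours, and the shortest
earlier one that we know. Our count of phases is the one they use: a
constraint is activated at most once and saturated at most once. To move from
one saturation to the next, they record the constraint that last updated each
variable, prove that these records contain a cycle unless the iteration has
converged, solve that cycle by a separate procedure, and prove that this
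saturates a constraint. A matrix power replaces these four steps here. The
price is a number of arithmetic operations that grows with $\log (W-L)$.

Our tools are classical. Value iteration for energy games, and its fixed
points as certificates, appear in~\cite{CdAHS03,BFLMS08,BCDGR11}. The
recurrence truncated at both bounds is used in~\cite{DKTZ23}. Min-plus squaring
is a standard way to speed up value iteration when there is no truncation; see
for instance~\cite{CHKL13}. Our contribution is to notice that it still works
with truncation, and that nothing more is needed.

\section{Preliminaries}

\begin{definition}
An \emph{arena} $G=(Q_1,Q_2,E)$ consists of a set $Q=Q_1\uplus Q_2$ of $n$
states and a finite set $E\subseteq Q\times\mathbb Z\times Q$ of edges, with at
least one edge leaving each state. Player~$i$ owns the states of~$Q_i$. The
arena is \emph{one-player} if $Q_2$ is empty.

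An \emph{LW-energy-reachability game} is given by an arena, a state $\qinit$, a
set $R\subseteq Q$ of targets, and integers $L\le W$. A \emph{configuration}
is a pair $(q,l)$ of a state and an integer \emph{level} $L\le l\le W$. From
$(q,l)$, the owner of~$q$ selects an edge $(q,w,q')$. If $l+w<L$, the move is
\emph{infeasible} and Player~1 loses. Otherwise the play moves to
$(q',\min(W,l+w))$. Player~1 wins as soon as the play is in a configuration
whose state is in~$R$, and Player~2 wins all other plays.
\end{definition}

The problem is to decide whether Player~1 has a winning strategy from
$(\qinit,L)$, all integers being written in binary. A strategy is
\emph{memoryless} if its choice depends only on the current state, and not on
the level or the history. Table~\ref{tab:results} lists what we prove. The
variant in which the constraint must still hold after the visit to~$R$ has the
same complexity bounds (Remark~\ref{rem:forever}).

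\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|}
\hline
 & \cite{HMR19} & This paper\\
\hline\hline
1 player, winner & in \PTIME & in \PTIME{} (Thm.~\ref{thm:one})\\ \hline
1 player, length of a shortest winning run & --- & polynomial time (Thm.~\ref{thm:one})\\ \hline
2 players, strategies of Player~2 & memoryless & memoryless (Prop.~\ref{prop:conp})\\ \hline
2 players, winner & in \coNP & in $\NP\cap\coNP$ (Thm.~\ref{thm:two})\\ \hline
\end{tabular}
\caption{Results on LW-energy-reachability games}
\label{tab:results}
\end{table}

Subtracting $L$ from all levels and from~$W$, we assume that $L=0$. Since the
winner is decided once $R$ is visited, we also assume that the only edge
leaving a target is a loop of weight~$0$.

A \emph{vector} is a map $Q\to\mathbb Z\cup\{\infty\}$, and vectors are
compared entry by entry. A sequence of vectors is \emph{monotone} if it is
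nonincreasing or nondecreasing. Let $D=\{0,\dots,W\}\cup\{\infty\}$, and define
\[
T(x)(q)=
\begin{cases}
\min\limits_{(q,w,q')\in E}\ \bigl(x(q')-w\bigr) & \text{if } q\in Q_1,\\[2mm]
\max\limits_{(q,w,q')\in E}\ \bigl(x(q')-w\bigr) & \text{if } q\in Q_2,
\end{cases}
\qquad
\clip(z)=
\begin{cases}
0 & \text{if } z\le 0,\\
z & \text{if } 0<z\le W,\\
\infty & \text{if } z>W.
\end{cases}
\]
We write $F(x)=\clip(T(x))$, where $\clip$ is applied to each entry. The
map~$F$ preserves order, and its values are in~$D^Q$.

\begin{lemma}\label{lem:step}
Let $x\in D^Q$ and $k\in\mathbb N$. From $(q,l)$, Player~1 can force $k$
feasible moves ending in a configuration $(q',l')$ with $l'\ge x(q')$ if, and
only if, $l\ge F^k(x)(q)$.
\end{lemma}

\begin{proof}
By induction, it is enough to treat $k=1$. An edge $(q,w,q')$ is suitable when
$l+w\ge0$ and $\min(W,l+w)\ge x(q')$. As $x(q')\in D$, this is equivalent to
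$l\ge x(q')-w$. Player~1 needs some edge from~$q$ to be suitable if $q\in Q_1$,
and all of them if $q\in Q_2$. In both cases the condition is $l\ge T(x)(q)$.
As $0\le l\le W$, it is equivalent to $l\ge F(x)(q)$.
\end{proof}

Let $c_0$ be $0$ on~$R$ and $\infty$ elsewhere, and let $c_k=F^k(c_0)$. By
Lemma~\ref{lem:step}, Player~1 can win from $(q,l)$ within $k$ moves exactly
when $l\ge c_k(q)$. The loops on~$R$ give $c_1\le c_0$, so $(c_k)$ is
nonincreasing. Each entry decreases at most $W+1$ times, so the sequence is
constant from $N=n(W+1)$ on. We put $c=c_N$, so that $F(c)=c$. A reachability
game with finitely many configurations is won in a bounded number of moves if
it is won at all. Hence
\begin{equation}\label{eq:win}
\text{Player~1 wins from $(q,l)$ if, and only if, } l\ge c(q).
\end{equation}

\section{One-player games with weak upper bound}

Computing $c_1,c_2,\dots$ in turn can take exponential time. The next example
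shows this, and also shows that little happens during most of that time.

\begin{example}\label{ex:loops}
In Fig.~\ref{fig:loops}, with $W\ge1$ and target~$q_t$, a winning run from
$(q_0,0)$ takes each of the first two loops at least $W$ times. The iteration
needs $2W+2$ steps. However, there are only four steps at which an entry
becomes finite or becomes zero. At every other step, the entries equal to $0$
or~$\infty$ stay put, and the remaining entry is not affected by $\clip$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,st/.style={draw,circle,minimum size=8mm}]
\node[st] (a) at (0,0) {$q_0$};
\node[st] (b) at (2.8,0) {$q_1$};
\node[st,double] (t) at (5.6,0) {$q_t$};
\path[->] (a) edge[loop above] node {$+1$} (a)
          (b) edge[loop above] node {$+1$} (b)
          (t) edge[loop above] node {$0$} (t)
          (a) edge node[above] {$-W$} (b)
          (b) edge node[above] {$-W$} (t);
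\end{tikzpicture}

\bigskip
$\begin{array}{c||c|c|c|c|c}
k & 0 & 1,\dots,W & W+1 & W+2,\dots,2W+1 & \ge 2W+2\\ \hline
c_k(q_0) & \infty & \infty & \infty & 2W+2-k & 0\\
c_k(q_1) & \infty & W+1-k & 0 & 0 & 0
\end{array}$
\caption{A long iteration with five phases}
\label{fig:loops}
\end{figure}

We call the three intervals $(-\infty,0]$, $(0,W]$ and $(W,\infty]$
\emph{zones}. We write $x\sim y$ when $x(q)$ and $y(q)$ lie in the same zone
for every~$q$. Two facts are immediate:
\begin{itemize}
\item[(a)] $\clip(y)\sim y$ for every vector~$y$;
\item[(b)] along a monotone sequence of vectors, an entry never returns to a
zone it has left, and so changes zone at most twice.
\end{itemize}

All matrix products below are min-plus products; thus
$(Ay)(q)=\min_{q'}\bigl(A(q,q')+y(q')\bigr)$. They are associative and preserve
order. In a one-player arena, let $A(q,q')$ be the least value of $-w$ over the
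edges $(q,w,q')$, or $\infty$ if there is no such edge. Then $F(y)=\clip(Ay)$.

\begin{lemma}\label{lem:jump}
Given a one-player arena, the bound~$W$, a vector $x_0\in D^Q$ for which the
sequence $x_k=F^k(x_0)$ is monotone, and $K\in\mathbb N$ in binary, one can
compute $x_K$ in polynomial time.
\end{lemma}

\begin{proof}
Suppose that we know $x=x_k$ for some $k<K$. We show how to jump to a later
term $x_{k'}$, with $k'\le K$, such that $k'=K$ or $x_{k'}\not\sim x$. By~(b),
at most $2n+1$ jumps lead from $x_0$ to~$x_K$.

If $Ax\not\sim x$, then $x_{k+1}=F(x)$ will do, by~(a). So assume that
$Ax\sim x$. Let $B$ be the matrix obtained from~$A$ by replacing row~$q$ with
the corresponding row of the min-plus identity whenever $x(q)\in\{0,\infty\}$.
That is,
\[
(By)(q)=
\begin{cases}
(Ay)(q) & \text{if } 0<x(q)\le W,\\
y(q) & \text{otherwise.}
\end{cases}
\]
For every $y\in D^Q$,
\begin{equation}\label{eq:linear}
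y\sim x \ \text{ and }\ Ay\sim x \quad\Longrightarrow\quad F(y)=By .
\end{equation}
Indeed, if $x(q)$ is in the middle zone, then so is $(Ay)(q)$, and $\clip$
leaves it unchanged. Otherwise $F(y)(q)$ and $y(q)$ both equal $x(q)$, the only
element of~$D$ in that zone.

Let $y_j=B^jx$. By~\eqref{eq:linear}, $y_1=x_{k+1}$, which is comparable with
$y_0=x_k$. Since products preserve order, the sequence $(y_j)$ is monotone, and
so is $(Ay_j)$. By~(b), the indices $j$ with $Ay_j\sim x$ form an initial
segment of~$\mathbb N$. Binary search therefore finds the least $j$ such that
\[
Ay_j\not\sim x \qquad\text{or}\qquad j=K-k-1 .
\]
We have $y_i=x_{k+i}\sim x$ for all $i\le j$. This is clear for $i=0$. If it
holds for some $i<j$, then $Ay_i\sim x$, so $y_{i+1}=F(y_i)=x_{k+i+1}$
by~\eqref{eq:linear}, and $F(y_i)\sim x$ by~(a). We can thus take $k'=k+j+1$:
we have $x_{k'}=F(y_j)\sim Ay_j$, so $x_{k'}\not\sim x$ or $k'=K$.

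A jump evaluates $O(\log(K+1))$ vectors $B^jx$ with $j<K$, each by repeated
squaring. Every finite number involved has absolute value at most
$W+K\cdot w_{\max}$, where $w_{\max}$ is the largest absolute value of a
weight. Hence a jump takes polynomial time.
\end{proof}

\begin{theorem}\label{thm:one}
One-player LW-energy-reachability games are in \PTIME. When Player~1 wins, the
length of a shortest winning run can also be computed in polynomial time.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:jump} computes $c=c_N$, and by~\eqref{eq:win} Player~1 wins if,
and only if, $c(\qinit)=0$. The length of a shortest winning run is the least
$k\le N$ with $c_k(\qinit)=0$. It is found by binary search, using
Lemma~\ref{lem:jump} for each test.
\end{proof}

\section{Two-player games with weak upper bound}

With two players, $T$ mixes minima and maxima and is no longer a matrix
product. The iteration still provides short certificates for both players.
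We start with Player~2.

\begin{proposition}\label{prop:conp}
Two-player LW-energy-reachability games are in \coNP. Moreover, Player~2 has a
memoryless strategy that wins from every configuration from which Player~1 has
no winning strategy.
\end{proposition}

\begin{proof}
Every fixed point $u\le c_0$ of~$F$ satisfies $u=F^N(u)\le F^N(c_0)=c$, and
$c$ is such a fixed point. By~\eqref{eq:win}, Player~1 therefore has no winning
strategy from $(\qinit,0)$ if, and only if, some $u\in D^Q$ satisfies
$F(u)=u\le c_0$ and $u(\qinit)>0$. Such a vector can be guessed and checked in
polynomial time.

Now keep, at each $q\in Q_2$, a single edge $(q,w,q')$ that maximizes
$c(q')-w$. Write $F'$ and $c'$ for the operator and the limit in the resulting
arena. Then $F'(c)=c\le c_0$, so $c\le c'$ by the argument above.
By~\eqref{eq:win}, no play in that arena is won by Player~1 from a
configuration $(q,l)$ with $l<c(q)$. The kept edges form the required strategy.
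\end{proof}

For Player~1 we need to certify upper bounds on~$c$. We use ranks, in the
usual manner of progress measures. Let $u,v\in D^Q$. We say that a map
$r\colon Q\to\mathbb N$ \emph{justifies} the pair $(u,v)$ if:
\begin{itemize}
\item $v(q)=\infty$ whenever $u(q)=\infty$;
\item for every $q$ with $v(q)<u(q)$, the condition
\begin{equation}\label{eq:rank}
v(q')-w<v(q),\qquad\text{or}\qquad v(q')-w=v(q)\ \text{ and }\ r(q')<r(q)
\end{equation}
holds for some edge $(q,w,q')$ if $q\in Q_1$, and for all edges $(q,w,q')$ if
$q\in Q_2$.
\end{itemize}

\begin{lemma}\label{lem:rank}
\textup{(i)} If $c\le u$ and some map justifies $(u,v)$, then $c\le v$.
\textup{(ii)} If $i\le j\le N$, and $c_i$ and $c_j$ are infinite at the same
states, then some map $Q\to\{0,\dots,N\}$ justifies $(c_i,c_j)$.
\end{lemma}

\begin{proof}
(i) Let $r$ justify $(u,v)$, and suppose that $S=\{q\mid v(q)<c(q)\}$ is not
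empty. For $q\in S$, the entry $v(q)$ is finite, hence so is $u(q)$, and
$0\le v(q)<c(q)\le u(q)\le W$. As $F(c)=c$, this gives $c(q)=T(c)(q)$.

Among the states of~$S$ that maximize $c(q)-v(q)$, choose $q$ with $r(q)$
least. Some edge $(q,w,q')$ satisfies both~\eqref{eq:rank} and
$c(q)\le c(q')-w$. Indeed, if $q\in Q_1$, some edge satisfies the first
condition and all satisfy the second; if $q\in Q_2$, it is the other way round.
For this edge, $v(q')$ is finite and $c(q')-v(q')\ge c(q)-v(q)$, so $q'\in S$.
By~\eqref{eq:rank}, either this inequality is strict or $r(q')<r(q)$. This
contradicts the choice of~$q$.

(ii) Let $r(q)$ be the least $k$ with $c_k(q)=c_j(q)$. Suppose that
$c_j(q)<c_i(q)$, and let $k=r(q)$, so that $1\le k\le j$. Since
$c_j(q)=\clip(T(c_{k-1})(q))$ is finite, we have $T(c_{k-1})(q)\le c_j(q)$.
Hence
\[
c_j(q')-w\ \le\ c_{k-1}(q')-w\ \le\ c_j(q)
\]
for some edge $(q,w,q')$ if $q\in Q_1$, and for all such edges if $q\in Q_2$.
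If both inequalities are equalities, then $r(q')\le k-1<r(q)$. In all cases
\eqref{eq:rank} holds.
\end{proof}

\begin{theorem}\label{thm:two}
Two-player LW-energy-reachability games are in $\NP\cap\coNP$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:conp}, only membership in \NP{} remains. A certificate
is a list of at most $2n+2$ vectors of~$D^Q$, which starts with~$c_0$ and ends
with a vector that is $0$ at~$\qinit$. Each consecutive pair $(u,v)$ must
either satisfy $v=F(u)$, or come with a justifying map $Q\to\{0,\dots,N\}$.
A certificate has polynomial size and is checked in polynomial time.

Every vector in a certificate is at least~$c$. This follows by induction from
$c\le c_0$, from Lemma~\ref{lem:rank}(i), and from the fact that $c\le u$
implies $c=F(c)\le F(u)$. So if a certificate exists, then $c(\qinit)=0$ and
Player~1 wins.

Conversely, suppose that $c(\qinit)=0$. Cut $c_0,\dots,c_N$ into maximal blocks
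of consecutive vectors that are infinite at the same states. There are at most
$n+1$ blocks. By Lemma~\ref{lem:rank}(ii), listing the first and the last
vector of each block gives a certificate.
\end{proof}

\begin{remark}\label{rem:forever}
As in the proofs of~\cite{HMR19}, our plays are decided at the first visit
to~$R$. One may instead ask for an infinite play that visits~$R$ and has only
feasible moves. The bounds \PTIME{} and $\NP\cap\coNP$ hold for this variant
too.

To see this, take $F$ in the original arena, where the targets keep their
outgoing edges. The sequence $F^k(\mathbf 0)$ is nondecreasing, so
$s=F^N(\mathbf 0)$ is a fixed point. Player~1 can keep all moves from $(q,l)$
feasible forever if, and only if, $l\ge s(q)$: apply Lemma~\ref{lem:step} with
$x=\mathbf 0$ and $k=N$ for necessity, and with $x=s$ and $k=1$ for
sufficiency. It is then enough to add a new state as the only target, and to
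replace the edges leaving each $q\in R$ by one edge of weight
$-\min(s(q),W+1)$ to that state.

For one player, Lemma~\ref{lem:jump} computes~$s$. For two players, we use the
result of~\cite{BFLMS08} that deciding whether Player~1 can keep all moves
feasible forever from a given configuration is in $\NP\cap\coNP$. One
guesses~$s$, and certifies for each~$q$ that she can do so from level $s(q)$,
if $s(q)$ is finite, and that she cannot from level $\min(s(q)-1,W)$, if
$s(q)>0$.
\end{remark}

\section{Conclusion}

One-player reachability with a weak upper bound is in \PTIME{} because its
value iteration is min-plus linear except at $2n$ steps at most. The argument
uses only the monotonicity of the iterates, and it gives access to each of
them, not just to their limit. For two players, the same iteration places the
problem in $\NP\cap\coNP$.

The method does not apply to the strict and soft upper bounds also studied
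in~\cite{HMR19}. There, extra energy can be harmful, so the winning levels at a
state are no longer described by a single threshold. A question that we leave
open is whether the length of a shortest winning run can be computed in
strongly polynomial time.

\begin{thebibliography}{99}

\bibitem{BFLMS08}
P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey \& J.~Srba (2008):
\emph{Infinite Runs in Weighted Timed Automata with Energy Constraints}.
In: FORMATS'08, LNCS 5215, Springer, pp.~33--47.

\bibitem{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini \& J.-F. Raskin (2011):
\emph{Faster Algorithms for Mean-Payoff Games}.
Formal Methods in System Design 38(2), pp.~97--118.

\bibitem{CdAHS03}
A.~Chakrabarti, L.~de~Alfaro, T.~A. Henzinger \& M.~Stoelinga (2003):
\emph{Resource Interfaces}.
In: EMSOFT'03, LNCS 2855, Springer, pp.~117--133.

\bibitem{CHKL13}
K.~Chatterjee, M.~Henzinger, S.~Krinninger \& V.~Loitzenbauer (2013):
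\emph{Approximating the Minimum Cycle Mean}. arXiv:1307.4473.

\bibitem{DKTTZ25}
D.~Dorfman, H.~Kaplan, R.~E. Tarjan, M.~Thorup \& U.~Zwick (2025):
\emph{Faster All-Pairs Optimal Electric Car Routing}.
In: ICALP'25, LIPIcs 334, article~71. arXiv:2505.00728.

\bibitem{DKTZ23}
D.~Dorfman, H.~Kaplan, R.~E. Tarjan \& U.~Zwick (2023):
\emph{Optimal Energetic Paths for Electric Cars}.
In: ESA'23, doi:10.4230/LIPIcs.ESA.2023.42. A preliminary version, for graphs
without energy-gaining cycles, is arXiv:2305.19015.

\bibitem{DFS}
S.~Dziadek, U.~Fahrenberg \& P.~Schlehuber-Caissier (2024):
\emph{$\omega$-Regular Energy Problems}. arXiv:2205.04392.

\bibitem{HMR19}
L.~H\'elou\"et, N.~Markey \& R.~Raha (2019):
\emph{Reachability Games with Relaxed Energy Constraints}.
In: GandALF'19, EPTCS. arXiv:1909.07653.

\bibitem{LS07}
J.~Leroux \& G.~Sutre (2007):
\emph{Accelerated Data-Flow Analysis}.
In: SAS'07, Springer. Long version: arXiv:0812.2011.

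\bibitem{SW04}
Z.~Su \& D.~Wagner (2004):
\emph{A Class of Polynomially Solvable Range Constraints for Interval Analysis
without Widenings and Narrowings}. In: TACAS'04, Springer.

\end{thebibliography}

\end{document}
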